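# Cascaded logistic regression with rate feedback competes with all mean-field maximum entropy models

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy models are the standard description of binary spike patterns, but their normalizer makes them intractable for large populations. The cascaded logistic model was proposed as a tractable substitute. We show that a small modification makes this substitution valid on arbitrary data, throughout the mean-field regime. The $m$ neurons are put in random order, and each is regressed on both the spikes and the fitted firing probabilities of its predecessors. For every data distribution and every Ising model whose squared couplings sum to $F\le m$, the expected log loss of this cascade exceeds that of the Ising model by at most $O(F\log(em/F))$, plus a term that vanishes with the regularizer. This gives a polynomial-time agnostic learner, with exact likelihoods and exact sampling, whose excess loss per neuron tends to zero against all Ising models with $F=o(m)$, including low-temperature ones. The result extends to interactions of any fixed order. Without feedback, the excess loss can be linear in $m$ even for bounded $F$. If unique signatures exist, no polynomial-time autoregressive learner can improve the exponent of $F$.

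## 1 Introduction

Much of what is known about the joint activity of neural populations comes from fitting maximum entropy ("maxent") models, in particular the Ising model [1, 2]. Two problems arise as populations grow. The normalizer of a maxent model is a sum over $2^m$ words, and recorded data depart from low-order models [3]. A useful substitute must therefore be tractable, and it must predict as well as the maxent model even when the data do not come from one.

Park, Archer, Latimer and Pillow [4] proposed the cascaded logistic model, a sigmoid belief network [5] with no hidden units, for this role. They proved that it contains the pentadiagonal Ising models, and found that it performs similarly to the Ising model on retinal data. This leaves open whether a sequence of logistic regressions can be guaranteed to match a densely coupled maxent model on arbitrary data.

Existing methods do not give such a guarantee. The Chow–Liu algorithm [6] works on arbitrary data, but competes only with trees. Efficient estimators for general graphs [7, 8] assume that the data are Ising with bounded total coupling per neuron, and return parameters rather than normalized probabilities. Koehler, Lee and Vuong [9] learn a sampler that is accurate in total variation, for data drawn from an approximately low-rank Ising model. One could also try to approximate the normalizer. Let $F$ be the sum of the squared couplings. In the mean-field regime $F=o(m)$ [10], the log normalizer can be found to within $o(m)$ in subexponential time, but under the Gap-ETH hypothesis not in polynomial time [11].

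We show that the normalizer can be bypassed in this whole regime. We feed the cascade's own predictions back as regressors, and fit it by $m$ ordinary $\ell_1$-regularized logistic regressions in a random order. On any data, the result is within $O(F\log(em/F))$ of every Ising model with $F\le m$ in log loss, up to an arbitrarily small additional error (Theorems 1 and 2). To our knowledge, this is the first polynomial-time learner that returns a normalized model with $o(m)$ excess loss over all mean-field Ising models, with no assumption on the data. The same proof covers higher-order maxent models. We then show that the feedback cannot be omitted (Theorem 3), and that the exponent of $F$ is optimal for efficient autoregressive learners under a cryptographic assumption (Theorem 4). Proofs are in the appendices.

## 2 Feedback cascade model

Let $P$ be any distribution over spike words $\mathbf x\in\{0,1\}^m$. It may be an empirical histogram. We write $\mathrm E$ for expectation under $P$ and use natural logarithms. The log loss of a model $q$ is
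$$L(q)=-\mathrm E\log q(\mathbf x).$$
It differs from $\mathrm{KL}(P\|q)$ only by the entropy of $P$. Let $\sigma(u)=1/(1+e^{-u})$.

Number the neurons according to some ordering. The *feedback cascade* is
$$q(\mathbf x)=\prod_{i=1}^m\mu_i^{x_i}(1-\mu_i)^{1-x_i},\qquad \mu_i=\sigma\Big(h_i+\sum_{j<i}w_{ij}x_j+\sum_{j<i}v_{ij}\mu_j\Big).\tag{1}$$
The *rate* $\mu_i$ is a function of $x_1,\dots,x_{i-1}$. Hence $q$ is normalized, and a word can be scored or sampled in $O(m^2)$ operations. There are $m^2$ parameters, and $v=0$ gives the cascaded logistic model of [4]. Feedback of fitted means is a familiar device in time series, where it supplies the moving-average part of a generalized linear model [12].

To handle interactions of order $k\ge2$, let $b=k-1$ and cut the ordering into consecutive groups $G_1,G_2,\dots$ of $b$ neurons. The last group may be shorter. Let $S_t=G_1\cup\dots\cup G_t$, with $S_0=\emptyset$, and define the features
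$$\Phi_t=\Big\{\prod_{j\in B}z_j:\ B\subseteq S_t,\ |B|\le b,\ z_j\in\{x_j,\mu_j\}\Big\}.\tag{2}$$
The empty product gives the constant feature. In the feedback cascade of order $k$, each neuron $i\in G_{t+1}$ has rate $\mu_i=\sigma(\sum_{\phi\in\Phi_t}w_{i\phi}\phi)$. For fixed $k$ there are $O(m^k)$ parameters, and $k=2$ is model (1).

### 2.1 Model fitting

Let $\ell(x,u)=\log(1+e^u)-xu$ be the logistic loss, and fix $0<\lambda\le1/2$. We draw the ordering uniformly at random and fit the groups in turn. For $i\in G_{t+1}$, we minimize
$$\mathrm E\,\ell\Big(x_i,\sum_{\phi\in\Phi_t}w_\phi\phi\Big)+\lambda\|w\|_1\tag{3}$$
to within $\lambda^2$, using a deterministic solver that sees only this regression problem. The penalty includes the constant feature. Earlier rates are held fixed, so each problem is convex. No neuron is refit.

## 3 Comparison with maximum entropy models

A maxent model of order $k$ has the form
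$$Q_J(\mathbf x)=\frac{e^{f(\mathbf x)}}{Z},\qquad f(\mathbf x)=\sum_{1\le|A|\le k}J_A\prod_{i\in A}x_i .$$
We measure its parameters by
$$F(J)=\Bigg(\sum_{d=2}^k\sqrt{\binom{m-2}{d-2}\sum_{|A|=d}J_A^2}\ \Bigg)^2,\qquad W(J)=\sum_A|A|\,|J_A| .\tag{4}$$
For the Ising model, $F=\sum_{i<j}J_{ij}^2$. The fields $J_{\{i\}}$ do not enter $F$. We call a sequence of models *mean-field* if $F=o(m)$. Finally, let
$$\Psi(\kappa)=\kappa\big(1+\log_+(m/\kappa)\big),\qquad\Psi(0)=0,$$
where $\log_+=\max(\log,0)$. This function is nondecreasing, and $\Psi(\kappa)=o(m)$ whenever $\kappa=o(m)$.

### 3.1 Main inequality

**Theorem 1** (The feedback cascade competes with every maxent model)**.** *Let $k\ge2$ and $m\ge4(k-1)$. Let $q$ be the feedback cascade of order $k$, fit to an arbitrary distribution $P$ as in Section 2.1. Put $\rho=\min\{1,\ \max_iP(x_i=1)+2\lambda\}$. Then for every maxent model $Q_J$ of order $k$,*
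$$\mathbb E_{\rm ord}\,L(q)\ \le\ L(Q_J)+\Psi\big(4(k-1)\rho F(J)\big)+3\lambda\big(m+W(J)\big),\tag{5}$$
*where $\mathbb E_{\rm ord}$ averages over the ordering.*

The coefficient of $L(Q_J)$ is one, so misspecification is not amplified. The fitting procedure does not use $J$ or $F$, and sparse firing improves the bound through $\rho$.

For example, if interactions of order $d$ have size $O(m^{1-d})$, as in the Curie–Weiss model, then $F=O(1)$ and the middle term is $O(\log m)$. If the pairwise couplings are the off-diagonal entries of a rank-$r$ matrix of bounded operator norm, it is $O(r\log(em/r))$. On a graph of maximum degree $\Delta\ge2$ with couplings $O(1/\Delta)$, it is $O(m\log\Delta/\Delta)$. These classes allow frustration and multiple phases, and they contain models that beat the independent model by an amount linear in $m$.

The proof rests on the Gibbs variational principle. The entropy of the fitted rates is essentially at least the loss of the cascade. A maxent model can therefore do better only by exploiting correlations left in the residuals. If those correlations are large, the next random neuron is a useful regressor for the remaining ones, and the loss falls. The variational principle evaluates $f$ at the rates, which is why they must be among the regressors.

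This is a form of correlation rounding [13], which was connected to the variational principle in [11]. Those arguments condition exactly on $t$ variables, at a cost exponential in $t$. We replace conditional expectations by regressions whose residuals are nearly uncorrelated with a few test functions, an idea from work on multicalibration [14, 15]. We also keep the fitted rate of each revealed neuron, instead of discarding its entropy. Random orderings were used for dense optimization problems in [16].

### 3.2 Learning from samples

The dependence on $W$ and the average over orderings can both be removed. We count real arithmetic operations, including $\exp$ and $\log$, at unit cost. The notation $\tilde O$ hides factors polylogarithmic in $m$, $1/\varepsilon$ and $1/\delta$.

**Theorem 2** (Agnostic learning in polynomial time)**.** *Fix $k\ge2$, and let $m\ge4(k-1)$, $0<\varepsilon\le m$ and $0<\delta<1$. There is an algorithm that takes $N=\tilde O(m^{k+2}/\varepsilon^2)$ independent words from an arbitrary $P$ and runs in time polynomial in $m$, $1/\varepsilon$ and $\log(1/\delta)$. It returns a mixture $\hat q$ of one feedback cascade and the uniform distribution such that, with probability at least $1-\delta$,*
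$$\mathrm{KL}(P\|\hat q)\ \le\ \inf_J\Big[\mathrm{KL}(P\|Q_J)+\Psi\big(4(k-1)F(J)\big)\Big]+\varepsilon .\tag{6}$$
*The infimum is over all maxent models of order $k$.*

For a fixed accuracy per neuron, $\varepsilon$ is proportional to $m$, and $N$ is nearly linear in the number of parameters.

The theorem also lets us test maxent models without fitting them. Suppose some other model has log loss below that of $\hat q$ by more than $\Psi(4(k-1)F_0)+\varepsilon$. When (6) holds, that model beats every order-$k$ maxent model with $F\le F_0$.

### 3.3 Use as a base measure

The universal binary model of [4], with base measure $\hat q$ and concentration $\alpha$, predicts a word seen $n_{\mathbf x}$ times with probability $(n_{\mathbf x}+\alpha\hat q(\mathbf x))/(N+\alpha)$. This is at least $\alpha\hat q(\mathbf x)/(N+\alpha)$, so it satisfies (6) with an extra term $\log(1+N/\alpha)$. It is also within total variation distance $\alpha/(N+\alpha)$ of the histogram. With $\alpha=\sqrt N$, the model converges to every $P$ and inherits (6) at a cost of $\log(1+\sqrt N)$.

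## 4 Lower bounds

### 4.1 Cascaded logistic model

Feedback is not needed when the data come from a mean-field Ising model, which is consistent with the simulations in [4]. It is needed under misspecification.

**Theorem 3** (Feedback cannot be omitted)**.**

*(a) For every Ising model $Q_J$, some cascaded logistic model $q$ satisfies*
$$\mathrm{KL}(Q_J\|q)\le\log2+\tfrac14F(J)(1+\log m).$$

*(b) There are constants $c,C>0$ with the following property. For every large $m$ divisible by three, there are a distribution $P$ and an Ising model $Q_J$ with $F(J)\le C$ such that every cascaded logistic model $q$, in every ordering, has $L(q)\ge L(Q_J)+cm$.*

On the distribution in (b), Theorem 1 with small $\lambda$ gives an excess loss of at most $O(\log m)$ for the feedback cascade.

### 4.2 General autoregressive models

By an *autoregressive model* we mean an ordering of the neurons, together with circuits that compute the firing probability of each neuron from the earlier spikes.

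A *unique signature scheme* [17] has a deterministic verifier that, for each public key, accepts exactly one signature for each message in $\{0,1\}^s$. We call it secure if no polynomial-size adversary, given the public key and signatures of random messages, can sign a new message with non-negligible probability.

**Theorem 4** (The exponent of $F$ is optimal)**.** *Assume that a secure unique signature scheme exists, and fix $\gamma,\nu\in(0,1)$. There is no polynomial-time algorithm that, for every Ising model $Q_J$ with $F(J)\le m^\nu$, takes samples from $Q_J$ and with probability at least $2/3$ returns an autoregressive model $q$ with*
$$\mathrm{KL}(Q_J\|q)\le\big(1+F(J)^{1-\gamma}\big)\log m .$$

The proof adapts a known technique. De, Diakonikolas and Servedio [18] used signatures to show that generating from examples is hard, and Risteski and Vuong [19] proved cryptographic hardness of learning to sample from Ising models.

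## 5 Conclusion

Adding fitted rates to the regressors of the cascaded logistic model makes it a provable substitute for mean-field maxent models of any fixed order. It needs only convex regressions, and on any data its loss per neuron is asymptotically no worse than theirs.

The guarantee is one-sided and additive. It does not imply closeness in total variation, and it gives no vanishing bound when $F$ is proportional to $m$, as for the Sherrington–Kirkpatrick model. The constants are meant for large populations, and we have not tested the model on recordings. We do not know whether the logarithm in $\Psi$ can be removed.

## A Proof of theorem 1

Let $H(p)$ be the binary entropy. We begin with two properties of a single regression.

**Lemma 1.** *Let $M$ be the minimum of (3), let $w$ attain it to within $\lambda^2$, and put $u=\sum_\phi w_\phi\phi$ and $\mu=\sigma(u)$.*

*(a) $\mathrm E\,H(\mu)\ge M-2\lambda$.*

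*(b) Let $\phi$ be any function with $\mathrm E\phi^2\le s$, where $0<s\le1$. Let $M'$ be the minimum of (3) over a feature set containing $\phi$ and the old features. Then*
$$|\mathrm E(x_i-\mu)\phi|\le2\lambda+\sqrt{s(M-M')/2}.$$

*Proof.* (a) Let $\chi(\theta)$ be the objective at $(1-\theta)w$. The identity $H(\mu)=\ell(x_i,u)+(x_i-\mu)u$ gives
$$\mathrm EH(\mu)=\chi(0)+\chi'(0).$$
Since $\cosh(v/2)\ge1+v^2/8\ge|v|/\sqrt2$, we have $v^2\sigma'(v)=v^2/(4\cosh^2(v/2))\le1/2$. Therefore $\chi''(\theta)=\mathrm E\,u^2\sigma'((1-\theta)u)\le2$ on $[0,1/2]$, and
$$\chi(0)-\lambda^2\le\chi(\lambda)\le\chi(0)+\lambda\chi'(0)+\lambda^2 .$$
Thus $\chi'(0)\ge-2\lambda$. Also $\chi(0)\ge M$.

(b) Let $c=\mathrm E(x_i-\mu)\phi$. Since $\sigma'\le1/4$, adding $\theta\phi$ to $u$ changes the objective by at most $-\theta c+\lambda|\theta|+s\theta^2/8$. Optimizing over $\theta$ gives
$$M'\le M+\lambda^2-2(|c|-\lambda)_+^2/s.$$
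As $M'\le M$, it follows that $|c|\le\lambda+\sqrt{s/2}\,(\lambda+\sqrt{M-M'})$. ∎

Taking $\phi=1$ and $M'=M$ in (b) shows that every fitted rate satisfies
$$|\mathrm E(x_i-\mu)|\le2\lambda,\qquad\text{and hence}\qquad\mathrm E\mu\le\rho.\tag{7}$$

**Provisional rates.** For $i\notin S_t$, let $\mu_i^t$ be the rate that the solver would return if $x_i$ were regressed on $\Phi_t$, and let $M_i^t$ be the corresponding minimum of (3). Once a neuron is placed, we freeze these quantities. That is, for $i\in G_{s+1}$ and $t>s$, we set $\mu_i^t=\mu_i^s=\mu_i$ and $M_i^t=M_i^s$.

All quantities with superscript $t$ are determined by the first $tb$ positions of the ordering. By construction,
$$\mu_j^t=\mu_j\quad\text{for all }j\in S_{t+1}.\tag{8}$$
The feature sets grow, so $M_i^t$ is nonincreasing in $t$. Define
$$V_t=\mathbb E_{\rm ord}\sum_iM_i^t.$$
Then $V_0\le m\log2$, and
$$\mathbb E_{\rm ord}L(q)\le V_t+m\lambda^2\quad\text{for every }t.\tag{9}$$

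For $i\notin S_t$ and a set $B$ with $i\notin B$ and $1\le|B|\le b$, define the residual correlation
$$c_t(i,B)=\max_{z_j\in\{x_j,\mu_j^t\}}\Big(\Big|\mathrm E\,(x_i-\mu_i^t)\prod_{j\in B}z_j\Big|-2\lambda\Big)_+ .$$
The set $B$ may include neurons that have not been placed. Put
$$g_t=\mathbb E_{\rm ord}\sum_{i\notin S_t}\sum_B|J_{B\cup\{i\}}|\,c_t(i,B),\qquad\tau=\frac{2b}{m}.$$

The next lemma shows that large residual correlations force progress.

**Lemma 2.** *If $t<1/\tau$, then $g_t^2\le2\rho mF\,(V_t-V_{t+1})$.*

*Proof.* Condition on the first $tb$ positions, and fix $i\notin S_t$ and $2\le d\le k$. More than $m/2\ge2b$ neurons remain, so $i\notin G_{t+1}$ with probability at least $1/2$. Given that event, $G_{t+1}$ is a uniform $b$-subset of the set $U$ of remaining neurons other than $i$.

We can generate this subset in two steps. First draw a uniform $(d-1)$-subset $B$ of all neurons other than $i$. Then extend $B\cap U$ uniformly to a $b$-subset of $U$. The result is uniform because the construction is invariant under permutations of $U$.

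Now $B\subseteq S_{t+1}$. By (8), every product in the definition of $c_t(i,B)$ belongs to $\Phi_{t+1}$. Its square is at most any one of its factors, so its second moment is at most $\rho$ by (7). Lemma 1(b) gives
$$c_t(i,B)^2\le\tfrac\rho2\,(M_i^t-M_i^{t+1}).$$
Average over $B$ and the extension. Removing the conditioning on $i\notin G_{t+1}$ costs a factor of at most two. Summing over $i$ and averaging over the first $tb$ positions, we obtain
$$\mathbb E_{\rm ord}\sum_{i\notin S_t}\sum_{|B|=d-1}c_t(i,B)^2\le\rho\binom{m-1}{d-1}(V_t-V_{t+1}).$$

Each $d$-set arises as $B\cup\{i\}$ at most $d$ times, and $d\binom{m-1}{d-1}\le2m\binom{m-2}{d-2}$. By Cauchy–Schwarz, the terms of order $d$ contribute at most
$$\sqrt{2\rho m(V_t-V_{t+1})}\ \sqrt{\binom{m-2}{d-2}\sum_{|A|=d}J_A^2}$$
to $g_t$. Summing over $d$ proves the lemma. ∎

Conversely, small residual correlations leave the maxent model little advantage. Put
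$$a_t=V_t-L(Q_J)-2\lambda(m+W).$$

**Lemma 3.** *If $t<1/\tau$, then $a_t\le g_t+\tau\sum_{s<t}g_s$.*

*Proof.* For $\mathbf y\in[0,1]^m$, the product distribution with mean $\mathbf y$ has nonnegative divergence from $Q_J$. Since $f$ is multilinear, this says
$$\log Z\ge f(\mathbf y)+\sum_iH(y_i).$$
Take $\mathbf y=\boldsymbol\mu^t(\mathbf x)$ and average over $P$. Using $L(Q_J)=\log Z-\mathrm Ef(\mathbf x)$ and Lemma 1(a), we get
$$\sum_iM_i^t-L(Q_J)\le2\lambda m+\mathrm E\big[f(\mathbf x)-f(\boldsymbol\mu^t)\big].\tag{10}$$

Replace $x_i$ by $\mu_i^t$ one neuron at a time, following the ordering. The step for neuron $i$ contributes
$$\sum_{A\ni i}J_A\ \mathrm E\,(x_i-\mu_i^t)\prod_{j\in A\setminus\{i\}}z_j\tag{11}$$
to the last term of (10), where $z_j=\mu_j^t$ if $j$ precedes $i$ and $z_j=x_j$ otherwise.

Suppose $i\in G_{s+1}$ with $s<t$. Then $i$ and its predecessors lie in $S_{s+1}$, so by (8) every superscript $t$ in (11) can be replaced by $s$. Using (7) for $A=\{i\}$, we find that (11) is at most
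$$2\lambda\sum_{A\ni i}|J_A|+\sum_B|J_{B\cup\{i\}}|\,c_s(i,B).$$
For $i\notin S_t$, the same bound holds with $c_t$ in place of $c_s$.

Now sum over $i$ and average over the ordering. The first terms total $2\lambda W$. The second terms for neurons outside $S_t$ total $g_t$. The first $sb$ positions determine $c_s$, and given these positions, each remaining neuron lies in $G_{s+1}$ with probability $b/(m-sb)\le\tau$. So the second terms for $G_{s+1}$ total at most $\tau g_s$. ∎

**Solving the recursion.** Let $\kappa=4b\rho F$. By (9), it suffices to find $T$ with $a_T\le\Psi(\kappa)$. If $F=0$, then $g_0=0$, and Lemma 3 gives $a_0\le0$. So assume $\kappa>0$, and define the nonincreasing sequence
$$r_t=a_t-\tau\sum_{s<t}g_s .$$
Suppose $t<1/\tau$ and $r_t>0$. Lemma 3 says $r_t\le g_t$. Since $2\rho mF=\kappa/\tau$, Lemma 2 gives
$$r_t-r_{t+1}\ \ge\ V_t-V_{t+1}\ \ge\ \frac{\tau g_t^2}{\kappa}\ \ge\ \frac{\tau g_tr_t}{\kappa}\ \ge\ \frac{\tau r_t^2}{\kappa}.\tag{12}$$

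If $r_0\le\kappa$, take $T=0$. Otherwise, let $T$ be the first index with $r_T\le\kappa$. There is such an index with $T\le\lceil1/\tau\rceil$. If there were not, (12) would give $1/r_{t+1}-1/r_t\ge\tau/\kappa$ for all $t<1/\tau$, which forces $r_{\lceil1/\tau\rceil}\le\kappa$.

Let $\psi(r)=\kappa\log(r/\kappa)$ for $r\ge\kappa$, and $\psi(r)=r-\kappa$ for $r\le\kappa$. This function is concave. For $t<T$, (12) gives
$$\tau g_t\le\frac{\kappa}{r_t}(r_t-r_{t+1})=\psi'(r_t)(r_t-r_{t+1})\le\psi(r_t)-\psi(r_{t+1}).$$
Summing over $t<T$,
$$a_T=r_T+\tau\sum_{t<T}g_t\le r_T+\psi(r_0)-\psi(r_T)=\kappa+\kappa\log(r_0/\kappa).$$
Since $r_0\le V_0\le m$, this is at most $\Psi(\kappa)$. Finally, $2\lambda(m+W)+m\lambda^2\le3\lambda(m+W)$, which proves (5). ∎

## B Proof of theorem 2

Let $\eta=\min(\varepsilon,1)/10$, and let $\Omega$ be the infimum of $L(Q_J)+\Psi(4bF(J))$. We must show that $L(\hat q)\le\Omega+\varepsilon$.

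**A bounded comparator.** Choose $J$ attaining $\Omega$ to within $\eta$. The choice $J=0$ shows that $\Omega\le m\log2$, so $F(J)\le m$. By Cauchy–Schwarz and $\binom md\le m^2\binom{m-2}{d-2}$,
$$\sum_{|A|\ge2}|J_A|\le m\sqrt F\le m^{3/2}.$$

Let $R_i=\sum_{A\ni i,\,|A|\ge2}|J_A|$ and $\Lambda=\log(m/\eta)$. If $J_{\{i\}}>R_i+\Lambda$, lower it to that value. To see the effect, use the unnormalized weights $\exp(f(\mathbf x)-J_{\{i\}})$. Words with $x_i=1$ keep their weight. Words with $x_i=0$ gain weight, but each ends with at most $e^{-\Lambda}$ times the weight of its partner with $x_i=1$. So no probability falls by more than a factor $1+e^{-\Lambda}$. Fields below $-R_i-\Lambda$ are treated symmetrically.

Doing this for every neuron leaves $F$ unchanged and raises the loss by at most $me^{-\Lambda}=\eta$. We obtain a model $Q'$, independent of the sample, with
$$L(Q')+\Psi(4bF)\le\Omega+2\eta,\qquad W\le W_0:=2km^{3/2}+m\Lambda .$$

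**The algorithm.** Let $\hat L$ be the log loss under the empirical distribution, and set $\lambda=\eta/(3(m+W_0))$. Fit the cascade to the empirical distribution in $\lceil(2m/\eta)\log(3/\delta)\rceil$ independent orderings. Let $q$ be the fit with the smallest $\hat L$, and return $\hat q=(1-\eta)q+\eta2^{-m}$.

Each regression has at most $D=(2m)^b$ features, all with values in $[0,1]$. Its objective is convex and 2-Lipschitz in the $\ell_1$ norm, and every point within $\lambda^2$ of the minimum has $\|w\|_1\le1/\lambda$. Projected subgradient descent reaches accuracy $\lambda^2/2$ in polynomial time. We then round the weights to multiples of $\lambda^2/(4D)$ before fitting later neurons, which keeps the accuracy within $\lambda^2$. Thus $\hat q$ belongs to a fixed family of at most $m!\,(8D\lambda^{-3}+1)^{mD}$ models. The logarithm of this number is $O(m^k\log(m/\eta))$.

**Training loss.** By Theorem 1, the mean of $\hat L$ over orderings is at most $\hat L(Q')+\Psi(4bF)+\eta$. Every fit has $0\le\hat L\le m$. By Markov's inequality, a fit exceeds the mean by more than $\eta$ with probability at most $m/(m+\eta)$. So, with probability at least $1-\delta/3$,
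$$\hat L(\hat q)\le\hat L(q)+2\eta\le\hat L(Q')+\Psi(4bF)+4\eta .$$

**Generalization.** Every model in the family has pointwise loss in $[0,\,m+\log(1/\eta)]$. The pointwise loss of $Q'$ lies in an interval of length $W_0$. By Hoeffding's inequality and a union bound,
$$N=O\big(m^{k+2}\varepsilon^{-2}\log^3(m/(\eta\delta))\big)$$
samples ensure that $|\hat L-L|\le\varepsilon/5$ for all these models, with probability at least $1-2\delta/3$. Combining the bounds gives
$$L(\hat q)\le\Omega+6\eta+2\varepsilon/5\le\Omega+\varepsilon.\qquad∎$$

## C Proof of theorem 3

**Part (a).** Take $P=Q_J$. The log odds of $x_i$ given all other spikes is $u_i=J_{\{i\}}+\sum_{j\ne i}J_{ij}x_j$. Choose a uniform ordering and give the first neuron rate $1/2$. If neuron $i$ has a set $S$ of $t\ge1$ predecessors, give it the log odds
$$\hat u_i=J_{\{i\}}+\frac{m-1}{t}\sum_{j\in S}J_{ij}x_j .$$
For fixed $i$, $t$ and $\mathbf x$, this is an unbiased estimate of $u_i$ by sampling without replacement. Its variance is at most $\frac{m-1}{t}\sum_jJ_{ij}^2$.

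Since $\sigma'\le1/4$, the expected loss exceeds $\mathrm E\,\ell(x_i,u_i)$ by at most one eighth of this variance. Averaged over $i$, the excess is at most $F/(4t)$. Now $\mathrm E\,\ell(x_i,u_i)$ is the entropy of $x_i$ given all other spikes, and by the chain rule these entropies sum to at most the entropy of $Q_J$. Summing over positions proves the bound on average, and hence for some ordering.

**Part (b).** Split the neurons into three blocks of size $n=m/3$. Let $y_a$ be the mean of $2x_i-1$ over block $a$, and define
$$e(\mathbf y)=\sum_ay_a^2-2\sum_{a<a'}y_ay_{a'},\qquad h(\mathbf y)=\sum_aH\Big(\frac{1+y_a}2\Big),\qquad Q_J\propto\exp\big(\beta n\,e(\mathbf y)\big).$$
The couplings are $\pm8\beta/n$, so $F\le288\beta^2$. Let $\mathbf y^*$ maximize $\beta e+h$ over $[-1,1]^3$, with maximum value $M$. Counting words by their block sums gives
$$\log Z\le nM+3\log(n+1).$$

The function $e$ is strictly convex in each coordinate. It equals $5$ at the six nonconstant vertices of the cube, and $-3$ at $\pm\mathbf 1$, where $\mathbf 1=(1,1,1)$. Hence $M\le5\beta+3\log2$, and $\mathbf y^*$ approaches the set of nonconstant vertices as $\beta\to\infty$.

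Let $O$ be the orbit of $\mathbf y^*$ under coordinate permutations and global sign change. The six vertices affinely span $\mathbb R^3$, so we can fix $\beta\ge2$ large enough that $O$ does too. The points of $O$ are interior maximizers, because $H$ has infinite slope at its endpoints. Stationarity gives
$$\frac{1+y_a}2=\sigma(u_a(\mathbf y))\quad\text{for }\mathbf y\in O,\qquad\text{where }u_a=2\beta\,\partial_ae .$$
The function $u_a$ is linear, and $u_a(\mathbf 1)=-4\beta$.

To define $P$, draw $\boldsymbol\xi=\mathbf 1$ with probability $\theta$, and otherwise draw $\boldsymbol\xi$ uniformly from $O$. Given $\boldsymbol\xi$, the neurons fire independently, with probability $(1+\xi_a)/2$ in block $a$. The conditional mean of $e(\mathbf y)$ is at least $e(\boldsymbol\xi)$, so
$$L(Q_J)\le n\big[(1-\theta)h(\mathbf y^*)+\theta(8\beta+3\log2)\big]+3\log(n+1).\tag{13}$$

In any cascaded logistic model, the log odds of a neuron in block $a$ is an affine function of other spikes. Given $\boldsymbol\xi$, it is independent of the neuron's own spike, and its mean is $u(\boldsymbol\xi)$ for some affine $u$. By Jensen's inequality, the neuron's loss is at least
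$$(1-\theta)A_a(u)+\theta\,\ell(1,u(\mathbf 1)),\qquad A_a(u)=\frac1{|O|}\sum_{\mathbf y\in O}\ell\Big(\frac{1+y_a}2,u(\mathbf y)\Big).\tag{14}$$
Because $O$ affinely spans $\mathbb R^3$, the convex function $A_a$ has the unique minimizer $u_a$ among affine functions. Also $\sum_aA_a(u_a)=h(\mathbf y^*)$.

By convexity and uniqueness, there is $\omega>0$, independent of $n$, such that $A_a(u)\ge A_a(u_a)+\omega$ whenever $u(\mathbf 1)\ge1-4\beta$. For all other $u$, we have $\ell(1,u(\mathbf 1))\ge-u(\mathbf 1)\ge4\beta-1$. Fix $\theta>0$ with $(1-\theta)\omega\ge\theta(4\beta-1)$. In both cases, (14) is at least $(1-\theta)A_a(u_a)+\theta(4\beta-1)$.

Summing over neurons and subtracting (13),
$$L(q)-L(Q_J)\ge\theta(4\beta-3-3\log2)\,n-3\log(n+1).$$
The coefficient of $n$ is a positive constant. ∎

## D Proof of theorem 4

Write the verifier as a circuit of AND and NOT gates with $n=\mathrm{poly}(s)$ wires, including the inputs, and assign one neuron to each wire. Give a gate $z=x\wedge y$ the penalty $xy-2xz-2yz+3z$, and a gate $z=\neg x$ the penalty $(x+z-1)^2$. Add linear penalties that fix the key wires to a given public key and the output wire to one.

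The total penalty $U$ is a quadratic with nonnegative integer values. It has exactly one zero for each message, and that zero contains the message's signature. The Ising model $R\propto\exp(-2nU)$ has $F\le s^C$ for some constant $C$, and puts mass at most $2^ne^{-2n}\le e^{-n}$ outside the zeros. So signing a random message and evaluating the circuit samples from $R$ to within $e^{-n}$ in total variation.

Choose an integer $D$ with $(D+C)(1-\gamma)<D$, and let $r=s^D$. Let $Q_J$ be the product of such models $R_1,\dots,R_r$ for independent keys. Pad it with independent fair neurons so that $m=\mathrm{poly}(s)$ and $F\le s^{D+C}\le m^\nu$. For large $s$, the supposed learner returns a model $q$ with $\mathrm{KL}(Q_J\|q)\le r/100$, with probability at least $2/3$.

Fix values $\mathbf y$ for the neurons outside block $l$, and let $q_l(\cdot\mid\mathbf y)$ be the product of the conditionals of $q$ that belong to block $l$. This is a distribution on that block. It can be sampled efficiently by following the ordering and reading the other neurons from $\mathbf y$. The blocks are independent under $Q_J$, and the padding contributes a nonnegative term, so
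$$\mathrm{KL}(Q_J\|q)\ge\sum_{l=1}^r\mathbb E_{\mathbf y}\,\mathrm{KL}\big(R_l\,\|\,q_l(\cdot\mid\mathbf y)\big),$$
where $\mathbf y$ is drawn from its marginal under $Q_J$. When the learner succeeds, Pinsker's and Jensen's inequalities bound the total variation distance between $R_l$ and $q_l(\cdot\mid\mathbf y)$, averaged over $l$ and $\mathbf y$, by $\sqrt{1/200}<0.1$.

A forger now places its challenge key in a uniformly random block $l$ and generates the other keys itself. It simulates the learner's $N=\mathrm{poly}(s)$ samples from signed random messages, and runs the learner. It then simulates a fresh $\mathbf y$ and draws from $q_l(\cdot\mid\mathbf y)$.

The index $l$ is independent of the keys and the learner's view, and the total simulation error is negligible. A draw from $R_l$ contains a valid signature on a new message with probability at least $1-e^{-n}-N2^{-s}$. The forger therefore succeeds with probability at least $\frac23\cdot0.9-o(1)$, which contradicts security. ∎
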